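# A Direct Proof of the Utility Theorem for Partially Consonant Belief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Giang and Shenoy's representation theorem for preferences over lotteries described by partially consonant belief functions (pcb). The original proof verifies two auxiliary axiom systems and applies two earlier representation theorems, one for possibility and one for probability. The present proof uses neither theorem. It consists of two lines of indifferences and one comparison of probabilities. The saving comes from the observation that the possibilistic stage of a lottery never has to be ordered. The proof therefore needs fewer hypotheses, and it applies even to preferences for which the possibilistic representation is false.

## 1 Introduction

The belief functions of Dempster [1] and Shafer [10] describe evidence that does not determine a single probability function. In a study of statistical evidence, Walley [11] singled out the *partially consonant* ones, whose foci form chains inside disjoint blocks. Such a function behaves as a probability between blocks and as a possibility within each block.

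Giang and Shenoy [6] built a decision theory for this class. Their main result, Theorem 5 of [6], derives a *mixed utility* from seven axioms. A lottery is evaluated within each block on a scale of pairs, each pair is converted to a real number, and these numbers are averaged. Their proof combines the binary utility theorem for possibilistic lotteries [5] with the von Neumann–Morgenstern (vNM) theorem.

In this paper, we prove the full theorem directly from the axioms. A representation theorem for the possibilistic stage gives more than is needed. It is enough to exhibit one canonical lottery indifferent to each block, and it does not matter whether that lottery is unique or how it compares with the others. The only tool is the classical substitution argument of Luce and Raiffa [9].

Section 2 fixes the notation. Section 3 states the axioms and contains the whole proof. Section 4 has three examples about the hypotheses, none of which is used in the proof. Section 5 compares the argument with earlier ones, and Section 6 concludes.

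## 2 Partially Consonant Belief Functions

Let $\Theta$ be a finite set partitioned into blocks $A_1,\dots,A_s$. A pcb in plausibility form is a function $Pl:2^\Theta\to[0,1]$ with $Pl(\Theta)=1$ and

$$Pl(A)=\sum_{i=1}^{s}\max\{Pl(\{\theta\})\mid \theta\in A\cap A_i\},\tag{1}$$

where $\max\emptyset=0$. It is a probability function if the blocks are singletons, and a possibility function if there is one block. Conditioning is given by $Pl(A\mid E)=Pl(A\cap E)/Pl(E)$.

Let $W=\{w_1,\dots,w_k\}$ be the set of prizes. A pcb on any finite $\Theta$ and an act $d:\Theta\to W$ induce a *simple lottery*, written

$$[a_j/w_j]_j=[a_1/w_1,\dots,a_k/w_k],\qquad a_j=Pl(d^{-1}(w_j)).$$

A *compound lottery* has lotteries in place of prizes. Branches of weight zero are ignored, and a prize $w$ is identified with $[1/w]$. The set of all lotteries is $\mathbf L_B$. The set of simple possibilistic lotteries is $\mathbf L_\Pi$.

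Probabilistic and possibilistic lotteries are identified with their lists of weights. Other lotteries may either be identified with their lists or keep the pcb, partition and act that induce them. Section 3 is valid under both conventions.

Given a simple lottery, discard the blocks of plausibility zero and put

$$p_i=Pl(A_i),\qquad \pi_{ij}=Pl(d^{-1}(w_j)\mid A_i),\qquad L_i=[\pi_{ij}/w_j]_j .$$

By eq. 1, $\sum_i p_i=1$ and each $Pl(\cdot\mid A_i)$ is a possibility function, so $L_i\in\mathbf L_\Pi$. We call $[p_i/L_i]_i$ the *two-stage form* of the lottery.

## 3 Mixed Utility

The binary utility scale is

$$\mathcal B=\{\langle\lambda,\rho\rangle\in[0,1]^2\mid\max(\lambda,\rho)=1\},$$

with $\langle\lambda,\rho\rangle\geqslant\langle\lambda',\rho'\rangle$ iff $\lambda\ge\lambda'$ and $\rho\le\rho'$. Scalar multiples and maxima of pairs are taken componentwise. If $b_j\in\mathcal B$ and $\max_j\pi_j=1$, then $\max_j\pi_jb_j\in\mathcal B$, because its larger component is $\max_j\pi_j$.

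Two prizes $\overline w$ and $\underline w$ are distinguished. For $\langle\lambda,\rho\rangle\in\mathcal B$ and $q\in[0,1]$, the *canonical* possibilistic and probabilistic lotteries are, respectively,

$$C(\langle\lambda,\rho\rangle)=[\lambda/\overline w,\ \rho/\underline w],\qquad D(q)=[q/\overline w,\ (1-q)/\underline w].$$

Let $\succeq$ be a relation on $\mathbf L_B$, with indifference $\sim$ and strict part $\succ$. In this notation, the axioms of [6] are as follows.

**B1** (Ordering of prizes) On $W$, $\succeq$ is a complete preorder with $\overline w$ at the top, $\underline w$ at the bottom, and $\overline w\succ\underline w$.

**B2** (Reduction) Compound lotteries are indifferent to the simple lotteries obtained from them by the belief function calculus. The rule is this: if events $E_i$ partition $\Theta$ and $d$ induces $X_i$ under $Pl(\cdot\mid E_i)$, then $[Pl(E_i)/X_i]_i$ is indifferent to the lottery that $d$ induces under $Pl$.

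**B3** (Continuity) For each $w\in W$ there is $b\in\mathcal B$ with $w\sim C(b)$.

**B4** (Substitutability) Replacing a branch of a lottery by an indifferent lottery gives an indifferent lottery.

**B5** (Transitivity) The relation $\succeq$ is transitive.

**B6** (Monotonicity) (a) $D(q)\succeq D(q')$ iff $q\ge q'$. (b) $C(b)\succeq C(b')$ iff $b\geqslant b'$.

**B7** (Equivalence between forms) For each $b\in\mathcal B$ there is $q\in[0,1]$ with $C(b)\sim D(q)$.

We need only three cases of B2, all of which the original proof also uses.

**R1** Each lottery is indifferent to a simple one, and each simple lottery to its two-stage form.

**R2** $[\pi_i/C(b_i)]_i\sim C(\max_i\pi_ib_i)$ when the $\pi_i$ are possibilities.

**R3** $[p_i/D(q_i)]_i\sim D(\sum_ip_iq_i)$ when the $p_i$ are probabilities.

For R1, take $E_i=A_i$ in B2. For R2 and R3, let the states be the pairs $(i,\overline w)$ and $(i,\underline w)$, and let $E_i$ consist of the two with index $i$. Each state pays its second entry, and its plausibility is the product of the two weights leading to it. Then eq. 1 gives the maximum when there is one block, and the sum when the blocks are singletons.

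**Theorem 1 (Giang and Shenoy [6, Theorem 5])** *Suppose that $\succeq$ satisfies B1–B7. Then there are functions $qu:\mathbf L_\Pi\to\mathcal B$, $t:\mathcal B\to[0,1]$ and $u:\mathbf L_B\to[0,1]$ such that $L\succeq L'$ iff $u(L)\ge u(L')$, and*

$$u([p_i/L_i]_i)=\sum_{i=1}^{s}p_i\cdot t\Big(\max_{1\le j\le k}\pi_{ij}\,qu(w_j)\Big)\tag{2}$$

*for all probabilities $p_i$ and possibilistic lotteries $L_i=[\pi_{ij}/w_j]_j$.*

**Proof:** By B3 and B7, choose $qu(w)$ for each prize $w$, and $t(b)$ for each $b\in\mathcal B$, so that

$$w\sim C(qu(w)),\qquad C(b)\sim D(t(b)).$$

Extend $qu$ to $M=[\pi_j/w_j]_j\in\mathbf L_\Pi$ by defining $qu(M)=\max_j\pi_j\,qu(w_j)$. By B5, indifferences can be chained, so B4 can be applied to all branches in turn. Then B4, R2 and the choice of $t$ give

$$M\ \sim\ [\pi_j/C(qu(w_j))]_j\ \sim\ C(qu(M))\ \sim\ D\big(t(qu(M))\big).\tag{3}$$

Using this for each $L_i$, we get from B4 and R3

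$$[p_i/L_i]_i\ \sim\ \big[p_i/D\big(t(qu(L_i))\big)\big]_i\ \sim\ D\Big(\sum_ip_i\,t(qu(L_i))\Big).\tag{4}$$

By R1 and eq. 4, every lottery $L$ is indifferent to some $D(q)$. By B6(a) this $q$ is unique; call it $u(L)$. Eq. 4 now gives eq. 2. Finally, by B5 and B6(a),

$$L\succeq L'\iff D(u(L))\succeq D(u(L'))\iff u(L)\ge u(L').\qquad\blacksquare$$

By R1, eq. 2 computes the utility of any simple lottery from its two-stage form.

The proof uses only R1–R3, B3, B4, B5, B6(a) and B7. We call these the *reduced axioms*. The theorem thus holds without B1, without B6(b), and without the remaining cases of B2.

The consequences drawn in [6] follow at once. Eq. 3 gives $u(M)=t(qu(M))$, and in particular $u(w)=t(qu(w))$, so eq. 2 is expected utility on probabilistic lotteries. If B6(b) is assumed, then

$$t(b)\ge t(b')\iff C(b)\succeq C(b')\iff b\geqslant b'.\tag{5}$$

In that case $t$ is strictly increasing and $qu$ represents $\succeq$ on $\mathbf L_\Pi$. The binary utility representation, an input to the original proof, is here a corollary.

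## 4 Examples

The first two examples share a construction, in which lotteries keep their pcb, partition and act. Give each prize a value $V(w)\in[0,1]$, with $V(\overline w)=1$ and $V(\underline w)=0$. Fix a rule $F(\pi;x)\in[0,1]$ for combining values $x_j$ that have possibilities $\pi_j$. The rule must return $x_j$ when $\pi_j$ is the only positive weight. For a lottery $X$ with branches $X_1,\dots,X_n$, block probabilities $p_i$ and conditional possibility vectors $\pi_i$, define recursively

$$V(X)=\sum_ip_i\,F\big(\pi_i;\,V(X_1),\dots,V(X_n)\big).$$

Rank lotteries by $V$. The value of a lottery depends on its branches only through their values. It is linear on probabilistic lotteries and is unchanged by passing to the two-stage form. Also $V(D(q))=q$. Hence B1, B4, B5, B6(a), B7, R1 and R3 hold. Of the reduced axioms, only B3 and R2 remain to be checked.

**Example 1 (Mixed utility without a binary representation).** Take three prizes with values $1$, $\frac12$ and $0$. Let $F(\pi;x)$ be the point nearest to $\frac12$ in the smallest interval containing $\{x_j\mid\pi_j>0\}$. Rules of this median type are known from decision under ignorance; see Giang [4].

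Then $V(C(b))$ is $1$ for $b=\langle1,0\rangle$, is $0$ for $b=\langle0,1\rangle$, and is $\frac12$ otherwise. So B3 holds. Both sides of R2 have value $1$ if all $b_i$ of positive weight equal $\langle1,0\rangle$, value $0$ if they all equal $\langle0,1\rangle$, and value $\frac12$ otherwise. Thus all the reduced axioms hold.

However, no $g:\mathbf L_\Pi\to\mathcal B$ of the form $g([\pi_j/w_j]_j)=\max_j\pi_jg(w_j)$ represents this preference. The lotteries $M_\varepsilon=[1/\overline w,\ \varepsilon/\underline w]$, for $0<\varepsilon\le1$, all have value $\frac12$. So

$$g(M_\varepsilon)=\max\{g(\overline w),\ \varepsilon\,g(\underline w)\}$$

would not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives $g(M_\varepsilon)=g(\overline w)$, although $\overline w\succ M_\varepsilon$.

The proof of Theorem 1 therefore does not contain the binary utility theorem in disguise. Each of its steps is valid in this example, while the conclusion of that theorem fails.

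**Example 2 (Arbitrary prize values).** Fix $0<\alpha<1$. The function

$$t(\langle\lambda,\rho\rangle)=\alpha\lambda+(1-\alpha)(1-\rho)$$

is an increasing bijection from $\mathcal B$ to $[0,1]$. Take any prize values and put $F(\pi;x)=t(\max_j\pi_j\,t^{-1}(x_j))$. Then $V(C(b))=t(b)$, which gives B3, R2 and also B6(b). So the reduced axioms, even together with B1 and B6(b), allow any number of prizes with any intermediate values.

For Ellsberg's urn [3] and $\alpha=0.4$, the bets on red, on yellow, on red or white, and on yellow or white have values $\frac13$, $\frac4{15}$, $\frac35$ and $\frac23$. These agree with the values in [6].

**Example 3 (Lists of weights lose information).** Assume B1–B7, and take the notation of [6] literally, so that every simple lottery is identified with its list. Suppose there is a third prize $w$, with $qu(w)=\langle\lambda,\rho\rangle$. By B6, $qu(\overline w)=\langle1,0\rangle$ and $qu(\underline w)=\langle0,1\rangle$, and $t$ maps these pairs to $1$ and $0$.

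Take blocks $\{red\}$ and $\{yellow, white\}$, and give each color plausibility $\frac12$. The acts that pay $(\overline w,w,\underline w)$ and $(\underline w,w,\overline w)$ on the three colors have the same list. So eq. 2 gives

$$\tfrac12+\tfrac12\,t(\langle\lambda,1\rangle)=\tfrac12\,t(\langle1,\rho\rangle).$$

This forces $t(\langle\lambda,1\rangle)=0$ and $t(\langle1,\rho\rangle)=1$. By eq. 5, $\lambda=\rho=0$, which is impossible in $\mathcal B$.

With three or more prizes, then, a lottery should not be identified with its list. The proof in Section 3 makes no use of this inconsistency, since Example 2 satisfies everything that it assumes.

## 5 Related Works

Giang and Shenoy [6] are the source of the theorem, the axioms and the two-stage form. Their proof checks six axioms for the restriction of $\succeq$ to possibilistic lotteries and applies the representation theorem of [5]. From the resulting value $qu(L_i)$ it recovers an indifferent canonical lottery, a step left to the reader. It then converts, substitutes and reduces, checks six more axioms for a probabilistic restriction, and applies the vNM theorem.

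We keep their middle step, which is the last link of eq. 3 together with eq. 4, and their definition of $t$. The first axiom check, the first theorem and the recovery step are replaced by the first two links of eq. 3. The second axiom check and the second theorem are replaced by B6(a). The journal paper [7] obtains a utility of the same mixed kind. We have not examined its proof, and the comparison just made is with [6].

Luce and Raiffa [9] prove the vNM theorem by substituting canonical lotteries for prizes and then reducing. Both eq. 3 and eq. 4 use this device, and we claim no novelty for it.

Weng [12], building on work of Giang and Sandilya, extends the same device to weights in a semiring. This covers expected utility and binary utility together. He observes that the criterion of [6] is a two-level version of his algebraic expected utility, and he suggests applying his representation theorem twice, without carrying this out. This is the closest idea to ours that we know. That route still establishes a representation at each level. Both of his axiom systems forbid indifference between distinct canonical lotteries (his $C_2$ and $D_2$), so neither applies to the possibilistic level of Example 1. The present proof drops the inner representation altogether.

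Jaffray [8], and later Denœux and Shenoy [2], give vNM-style theories for general belief function lotteries, with real-valued and interval-valued utilities respectively. They start from other axioms and arrive at other formulas.

## 6 Summary and Conclusions

The mixed utility theorem for partially consonant belief functions follows from two chains of indifferences, with no appeal to an earlier representation theorem. Strict preference enters only when canonical probabilistic lotteries are compared. The ordering of prizes and possibilistic monotonicity are not needed, and three cases of the reduction axiom suffice. These reduced axioms are consistent for any number of prizes, and they yield mixed utility even when no binary utility represents the preference on possibilistic lotteries.
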